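\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\Prob}[1]{\mathbf{P}\left\{#1\right\}}
\newcommand{\ok}{\mathcal{O}_{\Omega}}
\newcommand{\ak}{\mathcal{A}_{\Omega}}
\newcommand{\ck}{\mathcal{C}_{\Omega}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Observability with Random Observations:\\ A Proof with One Test Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse initial state of a large linear system can be identified from a small number of random observations. Sanandaji, Wakin, and Vincent proved this by establishing the Restricted Isometry Property (RIP) for the observability matrix of a unitary or scaled unitary system. In this paper, we give a short, self-contained proof of their theorem with smaller constants. We observe that when a matrix fails the RIP, a single random sparse vector reveals half of the distortion with a probability that can be read off from the radii of two balls. This observation replaces the entire covering argument of the standard proof, and only a scalar Chernoff bound remains. The same reasoning applies to arbitrary state transition matrices, and in particular recovers their theorem for symmetric ones. We illustrate the bounds with a damped circulation process.
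\end{abstract}

\section{Introduction}

This paper concerns the number of random measurements that suffice to determine a sparse initial state of a linear system. Our aim is to prove the guarantees of~\cite{swv} with as little machinery as possible.

\subsection{Observability with Few Measurements}

Let the state $\vc{x}_k\in\R^N$ and the observation $\vc{y}_k\in\R^M$ obey
\[
\vc{x}_k=A\vc{x}_{k-1},\qquad \vc{y}_k=C_k\vc{x}_k,
\]
where $A\in\R^{N\times N}$ and $C_k\in\R^{M\times N}$. Suppose we record $\vc{y}_k$ on a set $\Omega$ of $K$ integer times $0\le k_0<\dots<k_{K-1}$. The stacked data equal $\ok\vc{x}_0$, where
\[
\ok:=\begin{bmatrix}C_{k_0}A^{k_0}\\ \vdots\\ C_{k_{K-1}}A^{k_{K-1}}\end{bmatrix}\in\R^{MK\times N}
\]
is the \emph{observability matrix}. When $MK<N$ this matrix has a kernel, so recovery requires prior knowledge of $\vc{x}_0$. We assume that $\vc{x}_0$ is \emph{$S$-sparse}, that is, it has at most $S$ nonzero entries. Throughout, $1\le S\le N$, the norm $\|\cdot\|$ is Euclidean, and logarithms are natural.

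\subsection{Compressive Sensing and Covering Arguments}

Sparse recovery is usually certified through the following property.

\begin{definition}
A matrix $\Phi$ with $N$ columns has the RIP of order $S$ with isometry constant $\delta$ if every $S$-sparse $\vc{x}\in\R^N$ satisfies
\begin{equation}
(1-\delta)\|\vc{x}\|^2\le\|\Phi\vc{x}\|^2\le(1+\delta)\|\vc{x}\|^2.
\label{eq:rip}
\end{equation}
\end{definition}

For example, the RIP of order $2S$ with $\delta<\sqrt2-1$ guarantees that $\ell_1$-minimization recovers every $S$-sparse $\vc{x}$ from $\Phi\vc{x}$~\cite{candes}.

The standard proof of the RIP for a random matrix~\cite{bddw,mpt} starts from a tail bound for one fixed vector. It then constructs a finite net of sparse vectors, bounds its size by packing, takes a union bound over it, and passes from the net to all sparse vectors by a perturbation estimate. A 2026 survey describes this as probably the simplest of the known proofs, even for a matrix with independent, identically distributed (i.i.d.) Gaussian entries~\cite[Theorem~4]{cmr}.

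\subsection{Observability from One Test Vector}

We test $\Phi$ on one random sparse vector $\vc{z}$ and estimate in two ways the chance that its squared norm is distorted by a relative amount exceeding $\delta/2$. With $\vc{z}$ held fixed, the chance is exponentially small in the number of measurements. With $\Phi$ held fixed and violating~\eqref{eq:rip}, the chance is at least $3^{-S}/\binom NS$, because every vector within $30^\circ$ of the worst one, on the same support, suffers at least half of its distortion. Hence matrices violating~\eqref{eq:rip} are rare.

We state the results in Section~\ref{sec:rip} and give the complete proof of the main theorems in Section~\ref{sec:proof}. Section~\ref{sec:case} contains an example, and the Appendix treats other transition matrices.

\subsection{Related Work}

The proof in~\cite{swv} imports a concentration inequality for block diagonal matrices~\cite{park} and a subspace embedding lemma that rests on a covering argument~\cite{bddw}. We use neither. Sparse observability has also been studied by Dai and Y\"uksel~\cite{dy}, and by Joseph and Murthy~\cite{jm}, who obtain RIP guarantees for arbitrary nonzero transition matrices.

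When $A$ is scaled unitary, rotation invariance shows that $\ok$ is distributed as a diagonal matrix times an i.i.d.\ Gaussian matrix. Up to unspecified constants, the main theorem therefore also follows from results of Kasiviswanathan and Rudelson~\cite{kr}, who use the Hanson--Wright inequality and a net, or of Jeong et al.~\cite{jlpy}, who use majorizing measures. In the unitary case one can also invoke Gordon's theorem on Gaussian matrices~\cite[Section~15.3.1]{bss}.

Testing a matrix on a random vector is an old device in numerical analysis~\cite{dixon}, and Barvinok~\cite{barvinok} similarly bounds the maximum of a polynomial on the sphere by averages. Two arguments are particularly close to ours. Sankar, Spielman, and Teng~\cite[Theorem~3.3]{sst} bound the norm of a random inverse matrix by conditioning in two ways on the matrix and an independent test vector, and we borrow that scheme. Zhivotovskiy~\cite[Proposition~2]{zh} bounds the deviation of a sample covariance matrix without a net, by applying the variational formula for relative entropy to a pair of vectors drawn from nested balls. The ratio of volumes that we use appears there too. Our contribution is to center the small ball on an extreme eigenvector of the distortion. The required inequality then holds at every point of the ball and covers both sides of~\eqref{eq:rip}, so that no entropy formula or bilinear estimate is needed.

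\section{Restricted Isometry Property of the Observability Matrix}
\label{sec:rip}

In all of our theorems, the matrices $C_k$ are independent and have i.i.d.\ Gaussian entries with mean zero and variance $1/M$. We fix a failure probability $\nu\in(0,1)$ and write
\[
\ell:=S\Big(\log 3+1+\log\frac NS\Big)+\log\frac2\nu .
\]
Since $\binom NS\le N^S/S!<(eN/S)^S$, this choice gives
\begin{equation}
2\cdot3^S\binom NS e^{-\ell}<\nu .
\label{eq:ell}
\end{equation}

The main result concerns scaled unitary dynamics observed at consecutive times.

\begin{theorem}
Let $\Omega=\{0,\dots,K-1\}$ and $A=aU$, where $a\ne0$ is real and $U\in\R^{N\times N}$ is unitary. Put $b:=\sum_{k\in\Omega}a^{2k}$ and $q:=\min\{a^2,a^{-2}\}$, and let $\delta\in(0,1)$. If
\begin{equation}
MK\ge\frac{32\big((1-q)K+q\big)\,\ell}{\delta^2},
\label{eq:main}
\end{equation}
then $\ok/\sqrt b$ has the RIP of order $S$ with isometry constant $\delta$, with probability exceeding $1-\nu$.
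\label{thm:scaled}
\end{theorem}
\textbf{Proof} See Section~\ref{sec:implications}.\done

For unitary dynamics the observation times are unrestricted.

\begin{theorem}
Let $A$ be unitary, let $\Omega$ be any set of $K$ times, and let $\delta\in(0,1)$. If $MK\ge32\ell/\delta^2$, then $\ok/\sqrt K$ has the RIP of order $S$ with isometry constant $\delta$, with probability exceeding $1-\nu$.
\label{thm:unitary}
\end{theorem}
\textbf{Proof} See Section~\ref{sec:implications}.\done

Theorems~1 and~2 of~\cite{swv} are these statements with $512$ in place of $32$ and $\log(42/\delta)$ in place of $\log3$. They therefore follow over their full range of parameters.

For a general $A$, let $\ak$ be the matrix obtained by stacking $A^{k_0},\dots,A^{k_{K-1}}$. Excluding the trivial case $\ak=0$, define as in~\cite{swv}
\[
\rho:=\inf\left\{\frac{\big(\sum_{k\in\Omega}\|A^k\vc{x}\|^2\big)^2}{\sum_{k\in\Omega}\|A^k\vc{x}\|^4}\ :\ \vc{x}\text{ is $S$-sparse},\ \ak\vc{x}\ne0\right\}\in[1,K].
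\]

\begin{theorem}
Let $0<\delta<16/\sqrt K$ and $MK\ge256K\ell/(\rho\delta^2)$. With probability exceeding $1-\nu$, every $S$-sparse $\vc{x}$ satisfies
\begin{equation}
(1-\delta)\|\ak\vc{x}\|^2\le\|\ok\vc{x}\|^2\le(1+\delta)\|\ak\vc{x}\|^2 .
\label{eq:general}
\end{equation}
Suppose further that $A$ is positive semidefinite with eigendecomposition $A=U_1\Lambda_1U_1^T+U_2\Lambda_2U_2^T$, where $\Lambda_1$ holds the $L<N$ largest eigenvalues, and that $\sqrt{N/L}\,U_1^T$ has the RIP of order $S$ with isometry constant $\delta_S\in(0,1)$. Write $\lambda_{i,\min}$ and $\lambda_{i,\max}$ for the extreme diagonal entries of $\Lambda_i$. Then, on the same event, every $S$-sparse unit vector $\vc{x}$ satisfies
\begin{equation}
(1-\delta)(1-\delta_S)\frac LN\sum_{k\in\Omega}\lambda_{1,\min}^{2k}
\le\|\ok\vc{x}\|^2\le
(1+\delta)\sum_{k\in\Omega}\Big((1+\delta_S)\frac LN\lambda_{1,\max}^{2k}+\lambda_{2,\max}^{2k}\Big).
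\label{eq:symmetric}
\end{equation}
\label{thm:general}
\end{theorem}
\textbf{Proof} See Appendix A.\done

Theorem~3 of~\cite{swv} asserts~\eqref{eq:symmetric} with $512$ in place of $256$ and $\log(42/\delta)$ in place of $\log 3$. It follows from ours because $2\log(42/\delta)>\log3$ for $\delta<16$. When $A$ is a multiple of a projection, the bounds take the form~\eqref{eq:rip}.

\begin{cor}
Let $A$ be as in the second part of Theorem~\ref{thm:general}, with $\Lambda_1=\lambda I$, $\lambda>0$, and $\Lambda_2=0$. Assume $0\notin\Omega$ and $\delta\in(0,1)$. Put $c:=\sum_{k\in\Omega}\lambda^{2k}$ and $r:=\max\{\lambda,\lambda^{-1}\}^{2(k_{K-1}-k_0)}$. If $MK\ge32r\ell/\delta^2$, then with probability exceeding $1-\nu$ the matrix $\sqrt{N/(Lc)}\,\ok$ has the RIP of order $S$ with isometry constant $\delta+\delta_S+\delta\delta_S$.
\label{cor:projection}
\end{cor}
\textbf{Proof} See Appendix B.\done

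\section{A Random Test Vector and the Observability Matrix}
\label{sec:proof}

For a matrix $\Phi$, define the \emph{distortion} of a vector $\vc{x}\ne0$ by
\[
\Delta(\vc{x}):=\left|\frac{\|\Phi\vc{x}\|^2}{\|\vc{x}\|^2}-1\right|,
\]
and set $\Delta(0):=0$. The RIP says that $\Delta\le\delta$ on the union of the $\binom NS$ coordinate subspaces of dimension $S$.

\subsection{From One Vector to All Vectors}

\begin{lemma}
Let $\mathcal X\subset\R^n$ be a union of $J$ nonzero subspaces of dimension at most $S$, let $\Phi$ be a random matrix with $n$ columns, and let $\delta>0$. If $\Prob{\Delta(\vc{x})>\delta/2}\le p$ for each $\vc{x}\in\mathcal X$, then
\[
\Prob{\max_{\vc{x}\in\mathcal X}\Delta(\vc{x})>\delta}\le3^SJp .
\]
\label{lem:test}
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:test}}
Independently of $\Phi$, choose one of the $J$ subspaces uniformly, and draw $\vc{z}$ uniformly from its ball of radius $3$ about the origin. Conditioning on $\vc{z}$ gives $\Prob{\Delta(\vc{z})>\delta/2}\le p$.

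Now fix a $\Phi$ whose distortion exceeds $\delta$ somewhere on one of the subspaces, say $V$. In suitable orthonormal coordinates on $V$,
\[
\|\Phi\vc{x}\|^2-\|\vc{x}\|^2=\sum_i\mu_ix_i^2,\qquad|\mu_1|=\max_i|\mu_i|>\delta .
\]
The unit ball of $V$ centered at $(2,0,\dots,0)$ lies inside the ball of radius $3$, so it contains $\vc{z}$ with probability at least $3^{-S}/J$. In that case $4z_1\ge\|\vc{z}\|^2+3\ge2\sqrt3\,\|\vc{z}\|$. Hence $z_1^2\ge\frac34\|\vc{z}\|^2$, and $\Delta(\vc{z})\ge|\mu_1|(\frac34-\frac14)>\delta/2$. Averaging over $\Phi$, we obtain
\[
\frac{3^{-S}}J\,\Prob{\max_{\vc{x}\in\mathcal X}\Delta(\vc{x})>\delta}\le\Prob{\Delta(\vc{z})>\delta/2}\le p,
\]
as claimed.\done

\subsection{Concentration for a Fixed Vector}

The value of $p$ comes from the classical Chernoff bound for a weighted chi-square variable (compare~\cite{lm}), whose proof we include.

\begin{lemma}
Let $\vc{\xi}$ have independent centered Gaussian entries whose variances $w_j$ sum to one. If $t\ge0$ and $tw_j\le\frac14$ for all $j$, then
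\[
\Prob{\big|\|\vc{\xi}\|^2-1\big|>\delta/2}\le2\exp\Big(2t^2\sum_jw_j^2-\frac{t\delta}2\Big).
\]
\label{lem:chernoff}
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:chernoff}}
For a standard Gaussian $g$ and $|s|\le\frac14$,
\[
\log\mathbf{E}\,e^{s(g^2-1)}=-s-\tfrac12\log(1-2s)=\sum_{n\ge2}\frac{(2s)^n}{2n}\le\frac{s^2}{1-2|s|}\le2s^2 .
\]
Taking $s=\pm tw_j$ and using independence gives $\mathbf{E}\,e^{\pm t(\|\vc{\xi}\|^2-1)}\le\exp(2t^2\sum_jw_j^2)$. Apply Markov's inequality for each sign.\done

\subsection{Consequences for the RIP}
\label{sec:implications}

\textbf{Proof of Theorems~\ref{thm:scaled} and~\ref{thm:unitary}}
For Theorem~\ref{thm:unitary}, read $a=q=1$ and $b=K$. Let $\Phi=\ok/\sqrt b$ and fix a unit vector $\vc{x}$. Each entry of $\Phi\vc{x}$ uses its own row of some $C_k$, so the entries are independent centered Gaussians. The $M$ entries recorded at time $k$ have variance $a^{2k}/(Mb)$. All the variances together sum to one, and the largest is $1/m$, where
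\[
m:=M(1+q+\dots+q^{K-1}).
\]
Thus $\sum_jw_j^2\le1/m$, and Lemma~\ref{lem:chernoff} with $t=m\delta/8$ gives
\begin{equation}
\Prob{\Delta(\vc{x})>\delta/2}\le2e^{-m\delta^2/32}.
\label{eq:pointwise}
\end{equation}
Since $0<q\le1$,
\[
m\big((1-q)K+q\big)=M\big(K(1-q^K)+q+\dots+q^K\big)\ge MK,
\]
so~\eqref{eq:main} implies $m\delta^2/32\ge\ell$. By Lemma~\ref{lem:test} and~\eqref{eq:ell}, the RIP fails with probability at most $3^S\binom NS\cdot2e^{-\ell}<\nu$.\done

The most economical covering proof we know also uses~\eqref{eq:pointwise} and the same count of supports, so the comparison rests on Lemma~\ref{lem:test}. In its place, that proof selects a maximal $\frac14$-separated subset of each unit sphere and checks that it is a net. It bounds the size of the net by $9^S$ by packing disjoint balls, and takes a union bound. Finally, it derives and solves an approximation inequality in which the maximal distortion appears on both sides (see~\cite[Sections~4.2, 4.4, and~4.6]{vershynin}). Those steps already rely on the scaling of volume and on the fact that a symmetric matrix attains its norm at an eigenvector. Lemma~\ref{lem:test} applies these two facts directly, once each, with no finite set to construct and no approximation error to absorb.

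\section{Case Study: A Damped Circulation Process}
\label{sec:case}

Consider a substance that moves around a ring of $N$ cells and decays at a constant rate. Then $A=aU$, where $U$ is the cyclic shift and $0<a<1$. Take $N=10^6$, $S=K=10$, $a^2=0.9$, $\delta=0.4$, and $\nu=0.01$, so that $\ell<141.42$.

Theorem~\ref{thm:scaled} certifies the RIP with $M=5374$, or $53{,}740$ measurements in total. The condition in~\cite{swv} asks for more than $1.07\times10^6$ measurements, which exceeds $N$. Most of this numerical gain comes from computing the tail bound directly, and is also available to a careful covering proof. The numerical effect of Lemma~\ref{lem:test} itself is to replace $9^S$ by $3^S$.

The proof also explains the factor $(1-q)K+q$ in~\eqref{eq:main}. The effective number of measurements is $m$, the reciprocal of the largest share of the expected output energy carried by any one measurement. The quantity $MK/((1-q)K+q)$ is a lower bound for $m$. In this example $m<M/(1-a^2)=10M$, however long the ring is observed.

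\appendix

\subsection{Proof of Theorem~\ref{thm:general}}

Let $\ck$ be the block diagonal matrix with blocks $C_{k_0},\dots,C_{k_{K-1}}$, so that $\ok=\ck\ak$. We apply Lemma~\ref{lem:test} to $\Phi=\ck$ and $\mathcal X=\{\ak\vc{x}:\vc{x}\text{ is $S$-sparse}\}$, which is a union of at most $\binom NS$ nonzero subspaces of dimension at most $S$.

Fix a unit vector $\vc{v}=\ak\vc{x}$ with $\vc{x}$ $S$-sparse. The entries of $\ck\vc{v}$ are independent centered Gaussians. Their variances $w_j$ are the numbers $\|A^k\vc{x}\|^2/M$, $k\in\Omega$, each repeated $M$ times. Therefore $\sum_jw_j=1$ and
\[
M\max_jw_j^2\le\sum_jw_j^2\le\frac1{M\rho}.
\]
The choice $t=M\rho\delta/64$ satisfies $tw_j\le\delta\sqrt\rho/64\le\frac14$, because $\rho\le K$ and $\delta<16/\sqrt K$. Lemma~\ref{lem:chernoff} gives
\[
\Prob{\Delta(\vc{v})>\delta/2}\le2\exp\Big(M\rho\delta^2\Big(\frac1{2048}-\frac1{128}\Big)\Big)\le2e^{-M\rho\delta^2/256}\le2e^{-\ell}.
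\]
Lemma~\ref{lem:test} and~\eqref{eq:ell} now prove~\eqref{eq:general}.

For the second part, let $\vc{x}$ be an $S$-sparse unit vector. With the convention $0^0=1$, we have $\|A^k\vc{x}\|^2=\|\Lambda_1^kU_1^T\vc{x}\|^2+\|\Lambda_2^kU_2^T\vc{x}\|^2$. The hypothesis on $U_1$ and the bound $\|U_2^T\vc{x}\|\le1$ give
\[
(1-\delta_S)\frac LN\lambda_{1,\min}^{2k}\le\|A^k\vc{x}\|^2\le(1+\delta_S)\frac LN\lambda_{1,\max}^{2k}+\lambda_{2,\max}^{2k}.
\]
Summing over $k\in\Omega$ and substituting in~\eqref{eq:general} yields~\eqref{eq:symmetric}. (When $\delta\ge1$ the lower bound is trivial.)\done

\subsection{Proof of Corollary~\ref{cor:projection}}

For $k\ge1$ we have $\|A^k\vc{x}\|^2=\lambda^{2k}\|U_1^T\vc{x}\|^2$, so $\|\ak\vc{x}\|^2=c\|U_1^T\vc{x}\|^2$. The variances in Appendix~A thus equal $\lambda^{2k}/(Mc)$, and are at most $1/m$ for $m:=MK/r$. Lemma~\ref{lem:chernoff} with $t=m\delta/8$ gives the bound $2e^{-m\delta^2/32}\le2e^{-\ell}$, as in~\eqref{eq:pointwise}. By Lemma~\ref{lem:test} and~\eqref{eq:ell}, inequality~\eqref{eq:general} holds for all $S$-sparse $\vc{x}$ with probability exceeding $1-\nu$. For $S$-sparse unit vectors, the hypothesis on $U_1$ then places $\frac N{Lc}\|\ok\vc{x}\|^2$ between $(1-\delta)(1-\delta_S)$ and $(1+\delta)(1+\delta_S)$.\done

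This recovers Corollaries~1 and~2 of~\cite{swv} when $0\notin\Omega$. That condition is not stated there, but it cannot be dropped. Take $\Omega=\{0\}$, $S=L=\lambda=1$, $U_1=N^{-1/2}(1,\dots,1)^T$, and $N\ge5$. Then $\ok=C_0$, and for a fixed unit vector $\vc{x}$ the quantity $\frac N{Lc}\|\ok\vc{x}\|^2$ tends to $N$ in probability as $M\to\infty$, whereas $(1+\delta)(1+\delta_S)<4$.

\end{document}
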